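# A Short Proof of the Finite-Time Bound for Identifying Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Vidyasagar and Karandikar on the uniform convergence of empirical means for model families with fading memory and finite P-dimension. The deviation of an empirical mean is written as the conditional expectation of a difference of two indicators. One application of Jensen's inequality then removes the dependence in the data and reduces the problem to counting binary patterns. No covering numbers, packing estimates or concentration theorems are used, and the counting lemma is proved in full. The resulting bound has an exponent sixteen times as large as the original one, and a smaller prefactor. A separate short argument, also free of packing estimates, shows that the original inequality remains valid when the loss is not normalized to lie in $[0,1]$.

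## 1 Introduction

An identification algorithm selects a model by its average loss on a finite record, whereas the model is ultimately judged by its expected loss. This raises two questions, the second stronger than the first:

1. Do the average losses approach the expected losses uniformly over the model family?
2. How long a record is needed to reach a given accuracy with a given confidence?

The property in Question 1 is called uniform convergence of empirical means (UCEM), and its role in identification was brought out by Ljung [9]. Question 2 was studied for linear models by Weyer, Williamson and Mareels [19]. Vidyasagar and Karandikar [18] answered it for possibly nonlinear models with fading memory. Their main result, Theorem 2 of [18], bounds the probability $q(t,\epsilon)$ of a deviation larger than $\epsilon$ at time $t$ by

$$
q(t,\epsilon)\le 8k\left(\frac{32e}{\epsilon}\ln\frac{32e}{\epsilon}\right)^{d(k)}\exp\left(-\frac{\lfloor t/k\rfloor\epsilon^2}{512M^2}\right). \tag{1.1}
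$$

Here $M$ bounds the loss, $k$ is a memory length that suffices for accuracy $\epsilon/4$, and $d(k)$ is the P-dimension of the losses truncated to that length.

The proof in [18] truncates the memory, splits the record into $k$ subsamples, and applies inequality (7.1) of [17] to each of them. Most of the work lies in that inequality. It rests on a symmetrization of tail probabilities, an approximation by empirical covers, and an estimate of packing numbers in terms of the P-dimension [5], which in turn rests on Sauer's lemma.

For independent data, shorter routes are known. The passage from real-valued functions to their level sets goes back to Vapnik [15], and is used by Baraud [1] to bound expected suprema. The closest work to ours is that of Portier [10]. He combines level sets, the ghost sample of [16] and Jensen's inequality to obtain relative deviation bounds without entropy or concentration arguments. To reach the present problem from there, one would still go through his convexity lemma, treat the two tails, split the record and take a union bound over the pieces.

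The proof in Section 3 uses these same ideas, together with Hoeffding's device of writing a dependent sum as an average of independent sums [7] (see also [8]). No novelty is claimed for the individual ingredients. The simplification is that the level, the subsample and the ghost sample are all drawn at once, so that the separate reductions collapse into the single identity (3.3). This proves (1.1) under the standing convention of [18] that the loss takes values in $[0,1]$.

If that convention is dropped, (1.1) says more, because its prefactor does not contain $M$. Rescaling the inequalities of [17] or [10] does not then suffice. One needs a bound with no logarithmic loss, of the kind due to Dudley [3] and Talagrand [14]; see [2] for an elementary treatment of set systems. The shortest route with explicit constants known to us combines the splitting of the record, the bounded differences inequality, and Theorem 2 of [1]. That theorem uses Haussler's packing bound [6] and an entropy integral. In Section 4 we obtain this case too, by sharpening one line of Section 3.

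## 2 The Identification Problem

### 2.1 Preliminaries

The P-dimension of a family $\mathcal F$ of real functions is the largest $m$ for which there are points $x_1,\dots,x_m$ and levels $c_1,\dots,c_m$ such that the vectors $(\mathbf 1\{f(x_i)>c_i\})_{i\le m}$, $f\in\mathcal F$, exhaust $\{0,1\}^m$. (Using $\ge$ instead of $>$ gives the same number.)

The only combinatorial fact required is the lemma of Sauer [11] and Shelah [12]. We include the linear algebra proof, which comes from [4, 13].

**Lemma 1** *Suppose $B\subseteq\{0,1\}^m$ does not display all $2^{d+1}$ patterns on any set of $d+1$ coordinates. Then $|B|\le x^{-d}e^{mx}$ for every $x\in(0,1]$.*

**Proof:** The space of real functions on $B$ has dimension $|B|$ and is spanned by the monomials $\prod_{i\in T}b_i$, where $T\subseteq\{1,\dots,m\}$. If $|T|>d$, some pattern $a\in\{0,1\}^T$ is missing, so $\prod_{i\in T}(b_i+a_i-1)=0$ for all $b\in B$. Expanding this product expresses $\prod_{i\in T}b_i$ through monomials of lower degree. Hence the monomials of degree at most $d$ span the space, and

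$$
|B|\le\sum_{j\le d}\binom mj\le x^{-d}(1+x)^m\le x^{-d}e^{mx}. \qquad\blacksquare
$$

### 2.2 Problem Formulation

Let $\{z_i\}_{i\in\mathbb Z}$ be an i.i.d. sequence in a measurable space with a distinguished element $0$, and write $\mathbf z_i:=(z_{i-1},z_{i-2},\dots)$. The model with parameter $\theta\in\Theta$ incurs a measurable loss $g(\theta,\mathbf z_i)$ at time $i$. In Section 4 of [18], $z_i$ is the i.i.d. input $u_i$, and

$$
g(\theta,\mathbf u_i)=\|(f_{\rm true}-h(\theta))\cdot\mathbf u_i\|^2, \tag{2.1}
$$

where $f_{\rm true}$ is the true system and $h(\theta)$ is the model. Define the window and the truncated loss by

$$
X_i:=(z_{i-1},\dots,z_{i-k}),\qquad g_k(\theta,X_i):=g(\theta,(z_{i-1},\dots,z_{i-k},0,0,\dots)).
$$

The assumptions are those of [18].

**A1.** $0\le g\le M$ for some constant $M>0$.

**A2.** The uniform truncation error $\mu_k:=\sup|g-g_k|$ tends to zero as $k\to\infty$.

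**A3.** For each $k$, the family $\{g_k(\theta,\cdot):\theta\in\Theta\}$ has finite P-dimension $d(k)$.

The quantity to be bounded is

$$
q(t,\epsilon):=\Pr\left\{\sup_{\theta\in\Theta}\left|\frac1t\sum_{i=1}^t g(\theta,\mathbf z_i)-E\,g(\theta,\mathbf z_1)\right|>\epsilon\right\}. \tag{2.2}
$$

As usual, suprema over $\theta$ are assumed to be measurable, which is automatic for countable $\Theta$. With probability at least $1-q(t,\epsilon)$, a minimizer of the average loss has expected loss within $2\epsilon$ of the optimum.

### 2.3 Measurement Noise

The proof in [18] estimates (2.2) with $g$ given by (2.1). The surrounding text there also allows noisy outputs $y_i=f_{\rm true}\cdot\mathbf u_i+\eta_i$, with i.i.d. noise independent of the input. Our formulation covers this case: take $z_i=(u_i,\eta_{i+1})$, and let $g$ be the observed loss $\|y_i-h(\theta)\cdot\mathbf u_i\|^2$.

The assumptions must then refer to the observed loss. If they are imposed only on (2.1), the conclusion for the observed loss is false. To see this, let $u_i$ be uniform on $[0,1]$, let $\eta_i=\pm1/2$ with equal probabilities, and let $f_{\rm true}=0$. Let $\theta$ range over finite unions of intervals with rational endpoints, and let $h(\theta)\cdot\mathbf u_i$ equal $1/2$ if $u_{i-1}\in\theta$ and $-1/2$ otherwise. Then (2.1) is identically $1/4$, so it satisfies A1 through A3. Every model has expected observed loss $1/2$. Yet for every $t$, almost surely some model fits the record exactly.

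## 3 The UCEM Bound

In this section, the main theorem of [18] is proved in a sharper form.

**Theorem 1** *Suppose A1 through A3 hold. Let $\epsilon>0$, choose $k$ with $\mu_k\le\epsilon/4$, and let $t\ge k$. Put $n:=\lfloor t/k\rfloor$ and $d:=d(k)$. Then*

$$
q(t,\epsilon)\le 2\left(\frac{6M}{\epsilon}\right)^{d}\exp\left(-\frac{n\epsilon^2}{32M^2}\right). \tag{3.1}
$$

**Remark:** If the loss lies in $[0,1]$, as stipulated in Section 2.1 of [18], only $\epsilon\le1$ is at issue, and the theorem applies with $\min\{M,1\}$ in place of $M$. Each of the three factors in (3.1) is then at most the corresponding factor in (1.1). Thus (1.1) follows.

**Proof:** We may suppose $\epsilon<M$, since otherwise $q(t,\epsilon)=0$. Put $\delta:=\epsilon/(2M)$ and

$$
D(\theta):=\frac1M\left(\frac1t\sum_{i=1}^t g_k(\theta,X_i)-E\,g_k(\theta,X_1)\right).
$$

Replacing $g$ by $g_k$ changes a deviation by at most $2\mu_k\le\epsilon/2$. Hence

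$$
q(t,\epsilon)\le\Pr\{\sup_\theta|D(\theta)|>\delta\}. \tag{3.2}
$$

Independently of the data and of each other, draw a level $c$ uniformly from $[0,M]$, a shift $\tau$ uniformly from $\{1,\dots,t\}$, and copies $X'_1,\dots,X'_n$ of $X_1$. For $1\le j\le n$, let $i_j\in\{1,\dots,t\}$ be congruent to $\tau+jk$ modulo $t$, and define

$$
v_j(\theta):=\mathbf 1\{g_k(\theta,X_{i_j})>c\}-\mathbf 1\{g_k(\theta,X'_j)>c\}.
$$

Each $i_j$ is uniformly distributed, and $\Pr\{a>c\}=a/M$ for $a\in[0,M]$. Therefore

$$
D(\theta)=E[\,v_j(\theta)\mid\text{data}\,]\quad\text{for every } j. \tag{3.3}
$$

Since $nk\le t$, any two of the indices $i_j$ are at least $k$ apart, so their windows are disjoint. Given $\tau$ and $c$, the $2n$ variables $X_{i_j},X'_j$ are thus i.i.d. Exchanging $X_{i_j}$ with $X'_j$ preserves their joint law and changes the sign of $v_j(\theta)$ for all $\theta$.

Let $\sigma$ be uniform on $\{-1,1\}^n$ and independent of everything else, and let $V:=\{v(\theta):\theta\in\Theta\}\subseteq\{-1,0,1\}^n$. For $\lambda>0$, Jensen's inequality applied to (3.3), followed by the symmetry just noted, gives

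$$
E\,e^{\lambda n\sup_\theta|D(\theta)|}
\le E\max_{v\in V}e^{\lambda|v_1+\dots+v_n|}
=E\max_{v\in V}e^{\lambda|\langle\sigma,v\rangle|}
\le 2E\max_{v\in V}e^{\lambda\langle\sigma,v\rangle}. \tag{3.4}
$$

The vector $v(\theta)$ is determined by $2n$ indicators, and by A3, Lemma 1 applies to the set of their patterns. Bounding the maximum by the sum, and using $\cosh\lambda\le e^{\lambda^2/2}$, we get

$$
E_\sigma\max_{v\in V}e^{\lambda\langle\sigma,v\rangle}\le|V|(\cosh\lambda)^n\le x^{-d}e^{2nx+n\lambda^2/2}. \tag{3.5}
$$

Take $\lambda=\delta$ and $x=\delta^2/8$. By (3.2), (3.4), (3.5) and Markov's inequality,

$$
q(t,\epsilon)\le 2(8/\delta^2)^d\,e^{-n\delta^2/4}.
$$

A probability is at most its square root, so $q(t,\epsilon)\le\sqrt2\,(\sqrt8/\delta)^d e^{-n\delta^2/8}$. Since $2\sqrt8<6$, this gives (3.1). ■

## 4 Losses of Arbitrary Size

In this section, the factor $M/\epsilon$ is removed from (3.1). This is not needed for losses in $[0,1]$. Its purpose is to show that (1.1) holds as printed however large $M$ may be.

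**Theorem 2** *Under the hypotheses of Theorem 1,*

$$
q(t,\epsilon)\le 4\cdot2^{18d}\exp\left(-\frac{n\epsilon^2}{32M^2}\right). \tag{4.1}
$$

*Consequently (1.1) holds for every $M>0$ and every $\epsilon\in(0,32]$.*

**Remark:** Some restriction on $\epsilon$ is unavoidable, because for $d\ge1$ the right side of (1.1) vanishes at $\epsilon=32e$. The proof is a form of chaining. Both chaining and the use of random coordinates to separate distant vectors appear in [3], where the latter serves to bound packing numbers. Here no packing number or radius is estimated. Instead, the probability that two vectors escape separation cancels the exponential moment of their difference. We have not seen this shortcut elsewhere.

**Proof:** We retain (3.2) and (3.4), and improve (3.5). Fix $V$ and $\lambda>0$, and put

$$
r:=\lceil8\lambda^2n\rceil,\qquad N_j:=(32\cdot4^j)^d e^{r/16}.
$$

Any $m$ coordinates of $v(\theta)$ are determined by $2m$ indicators. So Lemma 1, with $x=1/(32\cdot4^j)$, shows that $V$ has at most $N_j$ restrictions to any set of at most $4^jr$ coordinates.

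Choose $J\ge1$ with $4^Jr\ge n$, and set $V_J:=V$. For $j=J,\dots,2$ in turn, draw a list $S_j$ of $4^{j-1}r$ independent uniform coordinates, independently of $\sigma$ and of the earlier lists. Group the vectors of $V_j$ by their restrictions to $S_j$, and let $V_{j-1}$ consist of the lexicographically first vector of each group. Then $|V_j|\le N_j$ for $1\le j\le J$. Define

$$
T_1:=\sum_{v\in V_1}e^{2\lambda\langle\sigma,v\rangle},\qquad
T_j:=\sum_{v,w\in V_j}\mathbf 1\{v=w\text{ on }S_j\}\,e^{2^j\lambda\langle\sigma,v-w\rangle}\quad(2\le j\le J).
$$

If two fixed vectors $v,w\in V$ differ in $\rho$ coordinates, then

$$
\Pr\{v=w\text{ on }S_j\}=(1-\rho/n)^{4^{j-1}r}\le e^{-2\cdot4^j\lambda^2\rho},
$$

$$
E\,e^{2^j\lambda\langle\sigma,v-w\rangle}\le\big(\cosh(2^{j+1}\lambda)\big)^\rho\le e^{2\cdot4^j\lambda^2\rho}.
$$

The product of these two bounds is one. As $V_j$, $S_j$ and $\sigma$ are independent, $ET_j\le N_j^2$ for $j\ge2$. Also $ET_1\le N_1e^{2\lambda^2n}\le N_1^2e^{2\lambda^2n}$.

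Given $v\in V$, put $v^{(J)}:=v$, and let $v^{(j-1)}\in V_{j-1}$ represent the group of $v^{(j)}$. Then $v=v^{(1)}+\sum_{j=2}^J(v^{(j)}-v^{(j-1)})$, whence

$$
e^{\lambda\langle\sigma,v\rangle}\le\prod_{j=1}^JT_j^{2^{-j}}.
$$

The exponents sum to less than one, so Hölder's inequality applies. Using $\sum_{j\ge1}2^{1-j}=2$ and $\sum_{j\ge1}j2^{1-j}=4$, we obtain

$$
E_\sigma\max_{v\in V}e^{\lambda\langle\sigma,v\rangle}
\le e^{\lambda^2n}\prod_{j\ge1}N_j^{2^{1-j}}
=2^{18d}e^{\lambda^2n+r/8}
\le2\cdot2^{18d}e^{2\lambda^2n}. \tag{4.2}
$$

Use (4.2) in place of (3.5), with $\lambda=\delta/4$. Markov's inequality gives $q(t,\epsilon)\le4\cdot2^{18d}e^{-n\delta^2/8}$, which is (4.1).

Finally, since $2^{18/16}<e$,

$$
q(t,\epsilon)\le q(t,\epsilon)^{1/16}\le2e^{d}\exp\left(-\frac{n\epsilon^2}{512M^2}\right).
$$

For $\epsilon\le32$ we have $e\le(32e/\epsilon)\ln(32e/\epsilon)$, and (1.1) follows. ■

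## 5 Conclusions

In this paper, the finite-time bound of [18] has been derived from one conditional expectation identity and a count of binary patterns. The same count also yields the bound for unnormalized losses.

Assumption A3 was used only with all levels equal. Hence both theorems remain true when $d(k)$ is replaced by the largest, over $c$, of the VC-dimensions of the families of sets $\{g_k(\theta,\cdot)>c\}$, $\theta\in\Theta$. This is the weak VC-major dimension of [1], and it never exceeds the P-dimension. No attempt has been made to optimize the constants.
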